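\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=175mm,top=20mm,bottom=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Nmin}{N_{\min}}

\begin{document}

\begin{frontmatter}

\title{The minimum number of choice sets in optimal two-level partial profile designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to an absolute constant factor, the minimum number of choice sets in an optimal two-level partial profile choice design, for every number of factors, every profile strength and every choice set size. The answer depends on the parity of the choice set size, and it holds under both the main effects model and the broader main effects model. We also construct saturated optimal designs for every choice set size.
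\end{abstract}

\end{frontmatter}

\section{Introduction}

In a discrete choice experiment, preferences are estimated from the selections that respondents make among competing product profiles. We consider profiles described by $n$ two-level factors. A design presents $N$ choice sets of $m$ profiles each, and the respondent picks one profile from every set.

Respondents can compare only a limited number of factors at a time. A partial profile design therefore lets only $\rho$ factors vary within a choice set. These are the active factors of the set, and $\rho$ is the profile strength. Respondents can also answer only a limited number of questions. Since the optimal information matrix for the main effects is known, the design problem is to attain it with few choice sets. We write $\Nmin=\Nmin(n,\rho,m)$ for the least number with which this can be done.

The subject is surveyed by \citet{GS15}. For $m=2$, \citet{GGHS04} combine incomplete block designs with Hadamard matrices. Weighing matrices were proposed as a tool by \citet{SB08}, and \citet{MD15} use them to reduce the number of pairs. However, if $n$ is an odd prime and $\rho<n$ is not a square, both constructions use at least $n\rho$ pairs, against a lower bound of $n$. \citet{MD15} also extend paired designs to larger choice sets, but the number of sets does not decrease in the process. Orthogonal arrays and Hadamard matrices give further designs for particular parameters; see \citet{Ku10} for partial profiles, and \citet{DDS13} and \citet{Ma15} for full profiles. As far as we know, the literature does not give the order of $\Nmin$, nor does it say how many choice sets can be saved by increasing $m$.

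In this paper we answer both questions for all $n$, $\rho$ and $m$. We give four arithmetic conditions that the number of choice sets of an optimal design must satisfy. We then prove that there is an absolute constant $K$ such that, whenever $N$ satisfies them, an optimal design with $KN$ choice sets exists. In particular, put $g=\gcd(n,\rho)$ and $e=m/\gcd(m,\rho/g)$. For $m\le 2^{\rho-1}$ we obtain
\begin{equation}\label{order}
\Nmin\asymp
\begin{cases}
n/g+n/m & \text{for $m$ even},\\
\min\{\,n,\ en/g+n/m\,\} & \text{for $m$ odd},
\end{cases}
\end{equation}
where $\asymp$ means that the ratio of the two sides lies between two positive absolute constants. Thus $O(n)$ choice sets always suffice, and odd choice set sizes can be far less economical than even ones. The constant $K$ is large and we do not compute it. An exact formula for $\Nmin$ would decide the Hadamard conjecture, which is the case $\rho=n$, $m=2$. We do obtain the sharp constant in one regime. For every $m$ there are optimal designs with exactly $n/(m-1)$ choice sets, and $\Nmin\sim n/(m-1)$ as $n\to\infty$ with $m$ and $\rho/n$ fixed.

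Section 2 describes the information matrix under the multinomial logit model and derives the necessary conditions. The constructions for the main effects model are in Section 3. Section 4 carries the results over to the broader main effects model, where we also show that the known doubling of the number of choice sets is essentially unavoidable for small $\rho/n$.

\section{General set-up and necessary conditions}

Throughout, $1\le\rho\le n$ and $2\le m\le 2^\rho$. We write $J_{a\times b}$ for the $a\times b$ matrix of ones and put $J_a=J_{a\times a}$. A prime on a matrix denotes its transpose. All constants implied by $O(\cdot)$ are absolute.

Code the two levels as $\pm1$. A choice set is an $m\times n$ matrix with entries $\pm1$, with distinct rows, and with at most $\rho$ non-constant columns. A design is a list $d=(A_1,\dots,A_N)$ of choice sets, in which repetitions are allowed. Let $Y_p$ be obtained from $A_p$ by replacing the constant columns by zeros. Each row of $Y_p$ is a \emph{sign vector} on the set of active factors, that is, it equals $\pm1$ on this set and $0$ elsewhere. Put $G=\sum_pY_p'Y_p$, and let $S$ be the $N\times n$ matrix whose $p$-th row consists of the column sums of $Y_p$.

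Let $Q=I_m-J_m/m$. Under the multinomial logit model with equally attractive options, the information matrix $C$ for the main effects is given by
\begin{equation}\label{info}
2^nNm\,C=\sum_{p=1}^NA_p'QA_p=\sum_{p=1}^NY_p'QY_p=G-\frac1mS'S;
\end{equation}
see \citet{SB07} and \citet{MD15}. The levels of the inactive factors do not enter \eqref{info}, so in Sections 2 and 3 we specify a design by the matrices $Y_p$.

An active column with sum $s$ contributes $m-s^2/m$ to the diagonal of \eqref{info}. This is largest when the column is \emph{balanced}, meaning $|s|\le1$. Hence, as in Lemma 3.2 of \citet{MD15},
\begin{equation}\label{trace}
\operatorname{trace}(C)\le
\begin{cases}
\rho/2^n & \text{for $m$ even},\\
\rho(m^2-1)/(2^nm^2) & \text{for $m$ odd}.
\end{cases}
\end{equation}
We call $d$ \emph{optimal} if $C$ is a multiple of the identity and attains \eqref{trace}. Such a design is universally optimal in the sense of \citet{Ki75}. All our bounds refer to this notion. By \eqref{info}, $d$ is optimal if and only if
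\begin{itemize}
\item[(O1)] every choice set has exactly $\rho$ active columns, and they are balanced;
\item[(O2)] every factor is active in the same number $r$ of choice sets;
\item[(O3)] $mG-S'S$ is diagonal.
\end{itemize}
An optimal design is \emph{strongly optimal} if $G$ and $S'S$ are both diagonal. For even $m$ we have $S=0$, and the two notions agree.

The $2^\rho$ sign vectors on a set of $\rho$ factors have zero sum and form a matrix with orthogonal columns. Suppose each $Y_p$ consists of $m$ distinct sign vectors on a set of $\rho$ factors, and each factor lies in $r$ of these sets. Replacing each $Y_p$ by the other $2^\rho-m$ sign vectors on the same set has the effect
\begin{equation}\label{compl}
G\longmapsto 2^\rho rI_n-G,\qquad S\longmapsto -S .
\end{equation}
This identity is also valid for $m=0$ and $m=1$.

We call a positive integer $N$ \emph{admissible} for $(n,\rho,m)$ if
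\begin{itemize}
\item[(A1)] $r=N\rho/n$ is an integer;
\item[(A2)] $N(m-1)\ge n$;
\item[(A3)] if $m$ is odd, then $N\ge n$ or $m$ divides $r$;
\item[(A4)] if $m$ is even and $m<2^\rho$, then $N(2^\rho-m-1)\ge n$.
\end{itemize}
The first two conditions are the familiar counting and rank conditions.

\begin{lemma}\label{nec}
The number of choice sets of an optimal design is admissible.
\end{lemma}

\begin{proof}
Condition (A1) follows from (O1) and (O2). Condition (A2) holds because $C$ has rank $n$ and $Q$ has rank $m-1$.

Let $m$ be odd. Each column of $S$ has $r$ entries $\pm1$ and is zero elsewhere. By (O3), $S'S=rI_n+mG_0$, where $G_0$ is the off-diagonal part of $G$. If $N<n$, then $S'S$ is singular, so $-r/m$ is an eigenvalue of the integer matrix $G_0$. A rational root of a monic integer polynomial is an integer, and (A3) follows.

If $m$ is even and $m<2^\rho$, then \eqref{compl} gives an optimal design with $N$ choice sets of size $2^\rho-m$. Applying (A2) to it gives (A4).
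\end{proof}

With $g$ and $e$ as in the introduction, (A1) says that $N=tn/g$ for an integer $t$. Then $r=t\rho/g$, and $m$ divides $r$ if and only if $e$ divides $t$. The least admissible number is therefore $N_0=t_0n/g$, where
\begin{equation}\label{t0}
t_0=
\begin{cases}
\lceil g/(\min\{m,2^\rho-m\}-1)\rceil & \text{for $m$ even, } m<2^\rho,\\
1 & \text{for } m=2^\rho,\\
\min\{\,g,\ e\lceil g/(e(m-1))\rceil\,\} & \text{for $m$ odd}.
\end{cases}
\end{equation}

\section{Optimal designs under the main effects model}

We begin with pairs, from which the designs with larger choice sets will be assembled. Saturated designs are treated at the end of the section. An optimal paired design amounts to a $(0,\pm1)$-matrix whose rows have weight $\rho$ and whose columns are orthogonal and of equal weight. Our approach is to fix the sets of active factors first, and then to use each of them a bounded number of times with different signs.

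A \emph{pattern} is a $(0,1)$-matrix. A square pattern is \emph{$r$-regular} if all its row and column sums equal $r$. A \emph{signing} of a pattern $P$ is a list $X_1,\dots,X_L$ of matrices obtained from $P$ by changing signs of entries, where the \emph{length} $L$ is a power of two. Its \emph{Gram matrix} is
$$\Gamma=\frac1L\sum_{\kappa=1}^LX_\kappa'X_\kappa .$$
The diagonal of $\Gamma$ consists of the column sums of $P$. The signing is \emph{orthogonal} if $\Gamma$ is diagonal, and the \emph{cost} $c(P)$ is the least length of an orthogonal signing. Repeating a list does not change $\Gamma$. Hence several signings can always be brought to the length of the longest.

\begin{lemma}\label{rules}
\textup{(a)} Permuting rows or columns, or deleting columns, does not increase the cost. If any number of patterns are placed one below another, or along a block diagonal, the cost of the result is at most the largest of their costs.

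\textup{(b)} Let $P_1,\dots,P_k$ have signings of length at most $L$ with Gram matrices $\Gamma_1,\dots,\Gamma_k$. If $P_1+\dots+P_k$ is a pattern, it has a signing of length at most $2kL$ with Gram matrix $\sum_i\Gamma_i$. The same holds for $(P_1|\cdots|P_k)$, with Gram matrix $\operatorname{diag}(\Gamma_1,\dots,\Gamma_k)$. In particular, a pattern with $k$ columns has cost at most $2k$.

\textup{(c)} Signings of $P_1$ and $P_2$ with lengths $L_1,L_2$ and Gram matrices $\Gamma_1,\Gamma_2$ give a signing of $P_1\otimes P_2$ with length $L_1L_2$ and Gram matrix $\Gamma_1\otimes\Gamma_2$.
\end{lemma}

\begin{proof}
For (a), perform the same operations on the signings. For (b), let $(X_{i\kappa})_\kappa$ be the signing of $P_i$, all brought to a common length. Let $H$ be a Hadamard matrix whose order is the least power of two not below $k$, and take the matrices $\sum_iH_{ji}X_{i\kappa}$ for all $j$ and $\kappa$. The cross terms in the Gram matrix cancel on summing over $j$. The second assertion follows by padding with zero columns. For (c), take all Kronecker products of a matrix from the first list with one from the second.
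\end{proof}

The next lemma uses two known results. For every odd prime $\ell$ there is a conference matrix of order $\ell+1$, that is, a matrix $W$ with zero diagonal, other entries $\pm1$ and $W'W=\ell I$ \citep{Pa33}. Also, every sufficiently large odd integer $x$ is a sum of three primes, each equal to $x/3+o(x)$; see \citet{MMS17}. The idea of stacking Paley matrices according to such a sum is due to \citet{LG01}. For much sharper results on partial Hadamard matrices, see \citet{Yo26}.

\begin{lemma}\label{rect}
We have $c(J_{a\times b})=O(\lceil b/a\rceil)$ and $c(J_a-I_a)=O(1)$.
\end{lemma}

\begin{proof}
The lists $(W)$ and $(W+I,W-I)$ show that $c(J_{\ell+1}-I_{\ell+1})=1$ and $c(J_{\ell+1})\le2$. For large $a$, write $4a=\sum_{i=1}^3(\ell_i+1)$ with primes $\ell_i\ge a$. Then $c(J_{4a\times a})\le2$ by Lemma \ref{rules}(a). Cutting each matrix of the signing into four gives $c(J_a)\le8$. Lemma \ref{rules}(b) covers bounded $a$, and also extends the bound to $J_{a\times b}$.

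For the second assertion we may assume $a\ge16$. Bertrand's postulate gives an odd prime $\ell$ with $a/4\le\ell+1\le a/2$. Divide the columns of $J_a-I_a$ into four groups of size at most $\ell+1$. For each group, choose $\ell+1$ rows that contain all its zeros. On these rows the group consists of columns of $J_{\ell+1}-I_{\ell+1}$. On the remaining rows, which number at least $\ell+1$, it consists of ones. Each group therefore has cost $O(1)$, and Lemma \ref{rules}(b) applies.
\end{proof}

Patterns made of large blocks also have bounded cost, however the blocks are arranged. The proof adapts the rank-one blocks of \citet{Kh85}.

\begin{lemma}\label{blow}
Let $h\ge1$. Suppose that the rows of $P$ are divided into groups of a common size $a\ge h$, and the columns into at most $1600h$ groups of size at most $2h$. Suppose that $P$ is constant on each of the resulting blocks, and that every column group contains at least $h$ blocks of ones. Then $c(P)=O(1)$.
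\end{lemma}

\begin{proof}
Call a row group $\xi$ and a column group $\eta$ \emph{neighbours} if their block consists of ones. Let $(U_\kappa)_\kappa$ be an orthogonal signing of the matrix of ones with $a$ rows and one column for each $\eta$. For each $\eta$, let $(V_{\eta\lambda})_\lambda$ be an orthogonal signing of the matrix of ones whose rows are indexed by the neighbours of $\eta$ and whose columns are indexed by the members of $\eta$. By Lemma \ref{rect}, all these signings can have a common length $O(1)$. On the block of neighbours $\xi,\eta$ put
$$X_{\kappa\lambda}\big((\xi,i),(\eta,j)\big)=U_\kappa(i,\eta)\,V_{\eta\lambda}(\xi,j),$$
and put zeros elsewhere.

Consider the inner product of two distinct columns, summed over $\kappa$ and $\lambda$. If the columns lie in different groups, the sum over $(\kappa,i)$ vanishes for each $(\lambda,\xi)$. If they are $(\eta,j_1)$ and $(\eta,j_2)$, the sum is a multiple of $\sum_{\lambda,\xi}V_{\eta\lambda}(\xi,j_1)V_{\eta\lambda}(\xi,j_2)=0$.
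\end{proof}

We can now find regular patterns of bounded cost for every order and every degree. Part (b) below is needed for odd $m$.

\begin{theorem}\label{reg}
Let $0\le r\le N$.

\textup{(a)} There is an $r$-regular pattern of order $N$ and cost $O(1)$.

\textup{(b)} For every integer $w$ with $r/3\le w\le r/2$, there is an $r$-regular pattern $P_1+P_2$ of order $N$ such that $P_1$ and $P_2$ are patterns of cost $O(1)$ and all column sums of $P_1$ equal $w$.
\end{theorem}

\begin{proof}
The case $r=0$ is trivial. If $N<400$, take circulant patterns and use Lemma \ref{rules}(b). So let $r\ge1$ and $N\ge400$, and put $\delta=r/N$.

\medskip
\noindent\textbf{Case 1:} $1/3\le\delta\le2/3$. Let $h=\lfloor\sqrt N/20\rfloor$, so that $400h^2\le N<1600h^2$. Among the integer solutions of $N=xh+y(h+1)$, the difference $x-y$ runs through a residue class modulo $2h+1$. Choose a solution with $|x-y|\le h$. Then
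$$\min\{x,y\}\ge\frac{N-h(h+1)}{2h+1}>100h,\qquad x+y<1600h .$$
Divide $\{1,\dots,N\}$ into $x$ \emph{small} groups of size $h$ and $y$ \emph{large} groups of size $h+1$. We use this division for both rows and columns.

Every integer $k$ can be written as
\begin{equation}\label{rep}
k=u_kh+v_k(h+1),\qquad |u_k-kx/N|\le h,\quad |v_k-ky/N|\le h,
\end{equation}
with integers $u_k,v_k$. Indeed, $u_k$ may be chosen freely in a residue class modulo $h+1$, and $(u_k-kx/N)h+(v_k-ky/N)(h+1)=0$. Put $u=u_r$ and $v=v_r$. Then $|xv-yu|\le h(x+y)$, so there are integers $\alpha,\beta$ with
\begin{equation}\label{bal}
xv-yu=\alpha h+\beta(h+1),\qquad 0\le\beta<h,\quad|\alpha|\le x+y+h\le3x .
\end{equation}
Give each group $\xi$ an integer $\tau_\xi\in[-3,3]$, so that these integers sum to $\alpha$ over the small groups and to $\beta$ over the large groups.

We seek a pattern $P$, constant on blocks, in which every row group or column group $\xi$ has
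$$u+\tau_\xi(h+1)\ \text{ small neighbours}\qquad\text{and}\qquad v-\tau_\xi h\ \text{ large neighbours}.$$
Such a pattern is $r$-regular by \eqref{rep}. The requirement prescribes the row and column sums of four $(0,1)$-matrices, one for each combination of group sizes. In each of them the prescribed row sums and column sums have the same total. This is clear for equal group sizes. For unequal sizes it reads $xv-\alpha h=yu+\beta(h+1)$, which is \eqref{bal}.

Consider one of the four matrices, of size $k\times l$ say, with prescribed row sums $a_i$, column sums $b_j$ and total $T$. The prescribed numbers of small and large neighbours differ from $\delta x$ and $\delta y$ by at most $h+3(h+1)\le7h$. Hence $a_i/l$, $b_j/k$ and $T/(kl)$ all lie within $0.07$ of $\delta$. The real matrix with entries
$$\frac{a_i}{l}+\frac{b_j}{k}-\frac{T}{kl}$$
has the prescribed sums, and its entries lie in $[\delta-0.21,\delta+0.21]\subset[0,1]$. By the integrality theorem for network flows, there is a $(0,1)$-matrix with the same sums. So $P$ exists. Every column group has at least $(\delta-0.07)x\ge h$ small neighbours, and likewise at least $h$ large ones. Applying Lemma \ref{blow} separately to the small and to the large row groups proves (a).

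For (b), let each column group select $u_w$ of its small neighbours and $v_w$ of its large neighbours. By \eqref{rep},
$$u_w\ge x/9-h\ge h,\qquad (\delta-0.07)x-u_w\ge(\delta/2-0.08)x\ge h,$$
and the same inequalities hold for $v_w$ and $y$. Thus the selection is possible, and at least $h$ neighbours of each size are selected and at least $h$ are left. Let $P_1$ consist of the selected blocks and put $P_2=P-P_1$. The column sums of $P_1$ equal $w$, and Lemma \ref{blow} applies to $P_1$ and $P_2$ as before.

\medskip
\noindent\textbf{Case 2:} $\delta<1/3$. Put $a=\lceil3r/2\rceil$. Then $N$ is a sum of integers in $[a,2a-1]\subseteq[3r/2,3r]$. The theorem has been proved for these orders and degree $r$. Place the resulting patterns along a block diagonal.

\medskip
\noindent\textbf{Case 3:} $\delta>2/3$. Put $k=N-r<N/3$. If $k=0$, then (a) is contained in Lemma \ref{rect}. Otherwise write $N=tk+s$ with $t\ge1$ and $2k\le s<3k$, and put $t_1=\lceil t/2\rceil$ and $t_2=\lfloor t/2\rfloor$. Since $1/2\le(s-k)/s\le2/3$, there is an $(s-k)$-regular pattern $P_0$ of order $s$ and cost $O(1)$. Let $P$ have the diagonal blocks
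$$(J_{t_1}-I_{t_1})\otimes J_k,\qquad (J_{t_2}-I_{t_2})\otimes J_k,\qquad P_0,$$
the second being absent if $t_2=0$, and let $P$ have ones elsewhere. Every row and column has exactly $k$ zeros. Each diagonal block has cost $O(1)$ and order at most $3N/4$. Outside that block, its columns form a matrix of ones with at least $N/4$ rows. Lemmas \ref{rules} and \ref{rect} give $c(P)=O(1)$. This completes the proof of (a) in all cases.

For (b), write $N=N_1+N_2+N_3$ with $N_i\in\{\lfloor N/3\rfloor,\lceil N/3\rceil\}$, so that $N_i\ge k$. Take as diagonal blocks $(N_i-k)$-regular patterns of order $N_i$ given by (a), and put ones elsewhere. For the columns of the $i$-th block, select $w$ of the $N-N_i$ rows outside that block. Let $P_1$ consist of the three rectangles so obtained, and let $P_2$ be the rest of the pattern. For each $i$, at least $2N/9$ outside rows are selected and at least $N/6-1$ are left. Lemmas \ref{rules} and \ref{rect} again give cost $O(1)$ for $P_1$ and $P_2$.
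\end{proof}

Take an orthogonal signing of a $\rho$-regular pattern of order $n$, and form the pair $\{u,-u\}$ from each row $u$ of each of its matrices. By Theorem \ref{reg}(a), this gives $\Nmin(n,\rho,2)=O(n)$ uniformly in $\rho$.

We turn to general $m$ and put $\mu=\lfloor m/2\rfloor$. Our basic choice sets consist of $\mu$ pairs $\pm u$ and, if $m$ is odd, one further sign vector $z$. When there are fewer than $n$ choice sets, the vectors $z$ cannot form a matrix with orthogonal columns. We shall cancel the correlations they create by giving the vectors $u$ correlations of the opposite sign. The next lemma supplies these. Let $L_0=\max_ac(J_a)$, which is finite by Lemma \ref{rect}.

\begin{lemma}\label{simplex}
If $1\le k\le\max\{1,b/L_0\}$, then $J_{b\times k}$ has a signing of length $L_0$ with Gram matrix $(b+1)I_k-J_k$.
\end{lemma}

\begin{proof}
This is trivial for $k=1$. Otherwise write $b+1=a_1+\dots+a_{L_0}$ with all $a_i\ge k$. Stacking the matrices of an orthogonal signing of $J_{a_i\times k}$ gives an $L_0a_i\times k$ matrix with entries $\pm1$ and orthogonal columns. Change the signs of columns so that its first row consists of ones, and delete that row. The resulting matrix $V_i$ satisfies $V_i'V_i=L_0a_iI_k-J_k$. Together the $V_i$ have $L_0b$ rows, and $\sum_iV_i'V_i=L_0\{(b+1)I_k-J_k\}$. Regroup these rows into $L_0$ matrices with $b$ rows each.
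\end{proof}

\begin{lemma}\label{layers}
Let $N<2n$ satisfy \textup{(A1)--(A3)}. Then there exist
\begin{itemize}
\item an $N\times n$ pattern $R$ with row sums $\rho$ and column sums $r$, and a partition of its columns into classes;
\item positive integers $b_1,\dots,b_s$ with sum $\mu$, and signings $\mathcal X_i$ of $R\otimes J_{b_i\times1}$ with Gram matrices $\Gamma_i$, $1\le i\le s$;
\item for odd $m$, a signing $\mathcal X_0$ of $R$ with Gram matrix $\Gamma_0$ (for even $m$ we put $\Gamma_0=0$),
\end{itemize}
such that the signings have a common length $L=O(1)$ and the following hold.
\begin{itemize}
\item[\textup{(i)}] Columns of $R$ in the same class are equal, and every row of $R$ has ones in at least $\sqrt\rho$ classes. If $m$ is even or $N\ge n$, every class is a single column.
\item[\textup{(ii)}] For $i\ge0$, the entries of $\Gamma_i$ indexed by columns in different classes are zero.
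\item[\textup{(iii)}] For $i\ge1$, the eigenvalues of $\Gamma_i$ are at most $6\rho$.
\item[\textup{(iv)}] $2(\Gamma_1+\dots+\Gamma_s)+(1-1/m)\Gamma_0$ is diagonal.
\end{itemize}
\end{lemma}

\begin{proof}
Write $n=gn_0$, $\rho=g\rho_0$, $N=tn_0$ and $r=t\rho_0$, and let $g=qt+f$ with $0\le f<t$. Take an $r$-regular pattern $P$ of order $N$ and a $\rho_0$-regular pattern $P_0$ of order $n_0$, both of cost $O(1)$. Put
$$P^*=P_0\otimes J_{t\times f},\qquad R=(P\otimes J_{1\times q}\,|\,P^*),$$
where a part with no columns is omitted. Then $R$ has $qN+fn_0=n$ columns, column sums $r$ and row sums $qr+f\rho_0=\rho$. Also $c(P^*)=O(1)$, since $f<t$.

By (A2), $q\le n/N\le m-1\le2\mu$. Put $b=\min\{\mu,q+1\}$ and write $\mu=b_1+\dots+b_s$ with $b\le b_i\le2b-1$. Since $N<2n$, we have $r<2\rho$, and so
\begin{equation}\label{br}
q\le2b,\qquad br\le qr+r<3\rho .
\end{equation}
By Lemmas \ref{rules} and \ref{rect}, each pattern $R\otimes J_{b_i\times1}=(P\otimes J_{b_i\times q}\,|\,P^*\otimes J_{b_i\times1})$ has cost $O(1)$. An orthogonal signing of it has Gram matrix $b_irI_n$, which satisfies (iii).

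\medskip
\noindent\textbf{Case 1:} $m$ is even or $N\ge n$. Take single columns as classes and take all the signings to be orthogonal. For odd $m$ this is possible for $\mathcal X_0$ too, because then $q\le1$ and $c(R)=O(1)$.

\medskip
\noindent\textbf{Case 2:} $m$ is odd and $N<n$. Now $q\ge1$, and $m$ divides $r$ by (A3). So $w=\mu r/m$ is an integer in $[r/3,r/2]$, and we may choose $P=P_1+P_2$ as in Theorem \ref{reg}(b).

Divide the $q$ copies of $P$ in $R$ into bundles of at most $\max\{1,b/L_0\}$ copies. By \eqref{br}, $O(1)$ bundles suffice. The copies of one column of $P$ within one bundle form a class, and each column of $P^*$ forms a class by itself. Every row of $R$ has ones in at least $r$ classes, and $\rho=rn/N\le r(m-1)<r^2$. This proves (i).

Consider a bundle of $k$ copies. Combine an orthogonal signing of $P_1$ with the signing of $J_{b_1\times k}$ from Lemma \ref{simplex}, and an orthogonal signing of $P_2$ with an orthogonal signing of $J_{b_1\times k}$. By Lemma \ref{rules}(b,c), this gives a signing of $P\otimes J_{b_1\times k}$ of length $O(1)$ with Gram matrix
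$$wI_N\otimes\{(b_1+1)I_k-J_k\}+(r-w)I_N\otimes b_1I_k=b_1rI_{Nk}-wI_N\otimes(J_k-I_k).$$
Also, repeating each column of an orthogonal signing of $P$ exactly $k$ times gives a signing of $P\otimes J_{1\times k}$ with Gram matrix $rI_N\otimes J_k$.

Now use Lemma \ref{rules}(b) to place the bundles side by side, together with an orthogonal signing of the part that comes from $P^*$. We obtain signings $\mathcal X_1$ and $\mathcal X_0$ of length $O(1)$ with
$$\Gamma_1=b_1rI_n-wE,\qquad \Gamma_0=r(I_n+E),$$
where $E$ has ones at the pairs of distinct columns in the same class and zeros elsewhere. For $i\ge2$ take $\mathcal X_i$ to be orthogonal. Then (ii) is clear. Since $I_n+E$ is non-negative definite, the eigenvalues of $\Gamma_1$ are at most $b_1r+w\le2br<6\rho$. Finally, the coefficient of $E$ in (iv) is $-2w+(m-1)r/m=0$.
\end{proof}

It remains to group the rows of these signings into choice sets without repeated profiles. For this we apply the generator technique \citep{SB07,MD15} with random generators. We use the local lemma of \citet{EL75}: if each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $D$ of the others, where $D\ge1$ and $4\pi D\le1$, then with positive probability none of the events occurs. The following is our main result.

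\begin{theorem}\label{main}
There is an absolute constant $K$ with the following property. If $1\le\rho\le n$, $2\le m\le2^\rho$ and $N$ is admissible for $(n,\rho,m)$, then there is an optimal design with $n$ factors, profile strength $\rho$ and $KN$ choice sets of size $m$.
\end{theorem}

\begin{proof}
A concatenation of optimal designs is optimal. Every $N\ge n$ that satisfies (A1) is admissible, so an admissible $N\ge2n$ is a sum of admissible numbers in $[n,2n)$. We may therefore assume that $N<2n$, and hence $r<2\rho$. It is enough to construct an optimal design with $K_1N$ choice sets for some integer $K_1=O(1)$, since we can take for $K$ a common multiple of the possible values of $K_1$.

We use the objects of Lemma \ref{layers}, and write $R_p$ for the set of columns in which row $p$ of $R$ has a one. Let $\rho_1$ be a sufficiently large absolute constant.

\medskip
\noindent\textbf{Case 1:} $\rho<\rho_1$. For each $p$, take $\mu$ distinct pairs $\pm u$ of sign vectors on $R_p$ and, if $m$ is odd, one further sign vector on $R_p$. Apply to this choice set all $2^\rho$ sign changes of its active columns. The resulting $2^\rho N$ choice sets satisfy (O1) and (O2). The off-diagonal entries of $G$ and $S'S$ cancel, so the design is optimal.

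\medskip
\noindent\textbf{Case 2:} $\rho\ge\rho_1$ and $m\le4\rho$. Take six copies of each signing $\mathcal X_i$, including $\mathcal X_0$ if $m$ is odd. For each copy and each class, choose a sign uniformly and independently. Multiply the columns of that class by this sign in all matrices of that copy. By (ii), the Gram matrices do not change. We say that a row of one of these matrices \emph{belongs to} $p$ if it arises from row $p$ of $R$. Such a row is a sign vector on $R_p$.

Let $\mathcal E_p$ be the event that two rows which belong to $p$, and lie in different copies of the same or of different signings, agree up to sign. At most $6Lm\le24L\rho$ rows belong to $p$. By (i), two given rows from different copies agree up to sign with probability at most $2\cdot2^{-\sqrt\rho}$. Thus
$$\Pr(\mathcal E_p)\le(24L\rho)^2\,2^{-\sqrt\rho}.$$
The event $\mathcal E_p$ depends only on the signs of the classes contained in $R_p$, and $R_p$ meets at most $\rho r<2\rho^2$ of the sets $R_1,\dots,R_N$. Since $L=O(1)$, the local lemma applies if $\rho_1$ is large enough. Fix signs for which no $\mathcal E_p$ occurs.

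Suppose that $\nu$ rows of one copy of $\mathcal X_i$, where $i\ge1$, are equal to $\pm u$. Since $uu'=\rho$, property (iii) gives
$$\nu\rho^2\le L\,u\Gamma_iu'\le6L\rho^2,$$
so $\nu\le6L$. Now fix $p$, and list the $6L\mu$ rows that belong to $p$ and come from the copies of $\mathcal X_1,\dots,\mathcal X_s$. Order the list so that rows which agree up to sign are consecutive. Each run of such rows lies in one copy, and so has length at most $6L$. Deal the list cyclically into $6L$ groups. Each group receives $\mu$ rows, no two of which agree up to sign.

Form a choice set from each group by taking its rows and their negatives. If $m$ is odd, add to these $6L$ sets, one each, the $6L$ rows of the copies of $\mathcal X_0$ that belong to $p$. Since $\mathcal E_p$ does not occur, every set has $m$ distinct rows. The resulting $6LN$ choice sets satisfy (O1) and (O2), and
$$G=6L\{2(\Gamma_1+\dots+\Gamma_s)+\Gamma_0\},\qquad S'S=6L\Gamma_0 .$$
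By (iv) the design is optimal. By (i) and (ii) it is strongly optimal if $m$ is even or $N\ge n$.

\medskip
\noindent\textbf{Case 3:} $\rho\ge\rho_1$ and $4\rho<m\le2^{\rho-1}$. Since $m>r$, condition (A3) shows that $m$ is even or $N\ge n$. Let $M=2^a$ satisfy $\rho<M\le2\rho$, and choose $m_1\equiv m\pmod M$ with $M\le m_1<2M$. Then $m_1\le4\rho$, the numbers $m_1$ and $m$ have the same parity, and $N(m_1-1)\ge N\rho\ge n$. So (A1)--(A3) hold for $m_1$. Case 2 used only these conditions, and it gives a strongly optimal design with choice sets of size $m_1$.

Choose distinct non-zero vectors $c_1,\dots,c_\rho$ in $GF(2)^a$. They span the space, since $\rho\ge M/2$. The vectors $((-1)^{x\cdot c_1},\dots,(-1)^{x\cdot c_\rho})$, $x\in GF(2)^a$, therefore form a subgroup of order $M$ in $\{\pm1\}^\rho$. Every coset of it, viewed as an $M\times\rho$ matrix, has zero column sums and orthogonal columns.

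Identify the sign vectors on the active factors of a choice set with $\{\pm1\}^\rho$. The set meets at most $m_1$ cosets. The other cosets contain at least $2^\rho-8\rho^2\ge2^{\rho-1}\ge m$ vectors. Add $(m-m_1)/M$ of these cosets to the choice set. Doing this for every set leaves $S$ unchanged and adds a diagonal matrix to $G$. We obtain a strongly optimal design with choice sets of size $m$. Again only (A1)--(A3) were used.

\medskip
\noindent\textbf{Case 4:} $\rho\ge\rho_1$ and $m>2^{\rho-1}$. As in Case 3, $m$ is even or $N\ge n$. Put $m_2=2^\rho-m$. If $m_2\ge2$, then (A1)--(A3) hold for $m_2$, by (A4) when $m$ is even and by $N\ge n$ when $m$ is odd. Case 2 or Case 3 gives a strongly optimal design with sets of size $m_2$. If $m_2=1$, regard each row of the orthogonal signing $\mathcal X_0$ as a set of size one. If $m_2=0$, take the empty set of sign vectors on each $R_p$. In all three situations, \eqref{compl} yields an optimal design with choice sets of size $m$.
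\end{proof}

\begin{corollary}\label{cor}
For all $n$, $\rho$ and $m$, we have $N_0\le\Nmin\le KN_0\le Kn$, where $N_0=t_0n/g$ and $t_0$ is given by \eqref{t0}. In particular, \eqref{order} holds for $m\le2^{\rho-1}$.
\end{corollary}

\begin{proof}
Combine Lemma \ref{nec} and Theorem \ref{main}, and note that $\lceil x\rceil\asymp1+x$ for $x>0$.
\end{proof}

\begin{exmp}
Let $n=\rho=15$. For $m=16$, the non-constant columns of a normalized Hadamard matrix form an optimal design with a single choice set. For $m=15$ or $m=17$, at least $15$ choice sets are needed. More generally, for full profiles and $m\le2^{n-1}$, the order of $\Nmin$ is $1+n/m$ when $m$ is even, and $\min\{n,\ m+n/m\}$ when $m$ is odd. So among odd sizes the best order is $\sqrt n$, and it is reached when $m\asymp\sqrt n$.
\end{exmp}

\begin{remark}
Corollary \ref{cor} shows when larger choice sets shorten an optimal experiment. If $n$ and $\rho$ are coprime, the order of $\Nmin$ is $n$ for every $m$. For even $m$, the order falls in proportion to $1/m$ until $m$ is comparable with $\gcd(n,\rho)$, and it falls no further. For odd $m\ge\rho$ the order is $n$, as it is for pairs.
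\end{remark}

We finally consider equality in (A2). A design is \emph{saturated} if $N(m-1)=n$. Saturated optimal designs with $m=2$ correspond to weighing matrices \citep{MD15}, and a Hadamard matrix of order $m$ gives one with a single choice set. We show that they exist for every $m$.

We use the following theorem on orthogonal designs, due to \citet{GK14}; see also \citet{Gh15}. Given positive integers $s_1,\dots,s_k$, for every sufficiently large $a$ there are $(0,\pm1)$-matrices $D_1,\dots,D_k$ of order $2^a(s_1+\dots+s_k)$, with exactly one of them non-zero in each position, such that
\begin{equation}\label{od}
D_iD_i'=2^as_iI,\qquad D_iD_j'+D_jD_i'=0\quad(i\ne j).
\end{equation}

\begin{theorem}\label{sat}
For every $m\ge2$ there is a saturated optimal design with full profiles and choice sets of size $m$.
\end{theorem}

\begin{proof}
Put $v=m-1$. Let $B_1,\dots,B_k$ be all the circulant $(0,1)$-matrices of order $v$ with $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$ ones in each column. We claim that
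\begin{equation}\label{BB}
\sum_iB_iB_i'=\gamma(I_v+J_v)\quad\text{for some }\gamma>0 .
\end{equation}
This is trivial for $m=2$, so let $m\ge3$. Every $(0,1)$-vector of a permitted weight occurs exactly $v$ times as a column of the $B_i$. Count these vectors having a one in a given position, and having ones in two given positions. The counts are $\binom{m-2}{\mu-1}$ and $\binom{m-3}{\mu-2}$ for even $m$, and $\binom{m-1}{\mu}$ and $\binom{m-2}{\mu-1}$ for odd $m$. In both cases the ratio is $2$, which proves \eqref{BB}.

We substitute the $B_i$ into an orthogonal design by means of the usual two-circulant array \citep[see][]{GS79}. Put
$$\tilde B_i=\begin{pmatrix}B_i&B_i'\\-B_i'&B_i\end{pmatrix},\qquad\text{so that}\qquad
\tilde B_i\tilde B_j'=\begin{pmatrix}B_iB_j'+B_i'B_j&B_i'B_j'-B_iB_j\\B_iB_j-B_i'B_j'&B_iB_j'+B_i'B_j\end{pmatrix}.$$
Circulants commute, so $\tilde B_i\tilde B_j'=\tilde B_j\tilde B_i'$. The family of the $B_i$ is closed under transposition, so $\sum_i\tilde B_i\tilde B_i'=2\gamma I_2\otimes(I_v+J_v)$. Take $D_1,\dots,D_k$ as in \eqref{od} with all $s_i=1$, and let $Z=\sum_iD_i\otimes\tilde B_i$. With $N=2^{a+1}k$, the matrix $Z$ is an $N\times N$ array of blocks of the form $\pm B_i$, and
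$$ZZ'=2^{a+1}\gamma\,I_N\otimes(I_v+J_v).$$
Since $Z$ is square and $(I_v+J_v)^{-1}=I_v-J_v/m$, it follows that
\begin{equation}\label{ZZ}
Z'\{I_N\otimes(I_v-J_v/m)\}Z=2^{a+1}\gamma\,I_{Nv}.
\end{equation}

Let $Z_p$ be the $p$-th block row of $Z$. Obtain $A_p$ from it by replacing each block $\pm B_i$ by the $m\times v$ block
$$\pm\begin{pmatrix}J_{1\times v}\\J_v-2B_i\end{pmatrix}.$$
All $Nv$ columns of $A_p$ are balanced. Every $B_i$ occurs in $Z_p$, so every balanced column occurs in $A_p$ up to sign. Hence the rows of $A_p$ are distinct. As $Q$ annihilates constant columns, $A_p'QA_p=4Z_p'(I_v-J_v/m)Z_p$. By \eqref{ZZ}, the design $(A_1,\dots,A_N)$ is optimal, and it has $N(m-1)$ factors.
\end{proof}

\begin{exmp}
For $m=3$ a small orthogonal design suffices. The periodic autocorrelations of
$$(y,x,x),\quad(y,-x,-x),\quad(y,x,-x),\quad(y,x,-x)$$
sum to zero at each non-zero shift. The Goethals--Seidel array \citep{GS79} on the four corresponding circulants is therefore a matrix $D$ of order $12$ with $DD'=(8x^2+4y^2)I_{12}$. Putting $x=I_2$ and $y=J_2$ gives a matrix $Z$ with $ZZ'=8I_{12}\otimes(I_2+J_2)$. Thus the substitution
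$$x\mapsto\begin{pmatrix}1&1\\-1&1\\1&-1\end{pmatrix},\qquad y\mapsto\begin{pmatrix}1&1\\-1&-1\\-1&-1\end{pmatrix}$$
turns the rows of $D$ into an optimal design for $24$ factors in $12$ triples. A design generated from an optimal paired design needs at least $24$ triples.
\end{exmp}

\begin{theorem}\label{asym}
Fix $m\ge2$ and $\rho_0\ge1$, and let $n=gn_0$ and $\rho=g\rho_0$ with $n_0\ge\rho_0$. Then
$$\Nmin(n,\rho,m)=(1+o(1))\,\frac{n}{m-1}\qquad\text{as }g\to\infty,$$
uniformly in $n_0$. For infinitely many $g$, a saturated optimal design exists for every $n_0\ge\rho_0$.
\end{theorem}

\begin{proof}
The lower bound is (A2). Let $(A_1,\dots,A_{N_1})$ be the design of Theorem \ref{sat}, with $n_1=N_1(m-1)$ factors. By \eqref{od} with $k=1$, there is a Hadamard matrix of some order $h=b\rho_0$. Let $x_1,\dots,x_h$ be its columns. Take a $\rho_0$-regular pattern $P_0$ of order $n_0$, and write the $h$-regular pattern $P_0\otimes J_b$ as a sum of permutation matrices $\Pi_1,\dots,\Pi_h$. Following \citet{Kh85}, put $W=\sum_i\Pi_i\otimes x_ix_i'$. Then $W'W=h^2I$, and the non-zero entries of $W$ are $\pm1$ and occupy the pattern $P_0\otimes J_{bh}$.

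Let $H$ be a Hadamard matrix of order $l$. For each row $u$ of $W\otimes H$ and each $p$, take the choice set $Y=u\otimes A_p$. Then
$$\sum Y'QY=\Big(\sum_uu'u\Big)\otimes\Big(\sum_pA_p'QA_p\Big)$$
is a multiple of the identity. The factors fall into $n_0$ groups of $g^*=bhn_1l$ consecutive factors, and in each choice set exactly $\rho_0$ whole groups are active. The design is optimal and has $g^*n_0/(m-1)$ choice sets. This proves the second assertion.

If $n_1\le g\le g^*$, keep only the first $g$ factors of each group. Conditions (O1)--(O3) remain true, now with strength $g\rho_0$. Each choice set still contains some $\pm A_p$ as a submatrix, so its rows remain distinct. Hadamard matrices exist in all orders $2^i12^j$. The ratio of consecutive numbers of this form tends to $1$, because $\log12/\log2$ is irrational. As $bhn_1$ depends only on $m$ and $\rho_0$, we can choose $l$ so that $g\le g^*=(1+o(1))g$.
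\end{proof}

\section{Optimal designs under the broader main effects model}

We now allow two-factor interactions as nuisance parameters. Let $a_1,\dots,a_n\in\mathbb R^{Nm}$ be the columns of the matrix obtained by stacking $A_1,\dots,A_N$. Put $\bar Q=I_N\otimes Q$, and let $\circ$ denote the entrywise product. Let $F_1$ have the columns $\bar Qa_j$, and let $F_2$ have the columns $\bar Q(a_j\circ a_k)$, $j<k$. The information matrix for the main effects is now given by
$$2^nNm\,C=F_1'F_1-F_1'F_2(F_2'F_2)^-F_2'F_1;$$
see \citet{SCD15} and \citet{MD15}. As before, we call a design optimal if $C$ is a multiple of the identity and attains \eqref{trace}. The subtracted matrix is non-negative definite, and it vanishes exactly when $F_1'F_2=0$. So a design is optimal under the broader model if and only if it is optimal under the main effects model and $F_1'F_2=0$. Let $\Nmin^{b}$ be the least number of choice sets in such a design.

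\begin{lemma}\label{lowb}
A design that is optimal under the broader main effects model satisfies
$$N(m-1+\rho/n)\ge2n .$$
\end{lemma}

\begin{proof}
Let $V$ be the span of $a_1,\dots,a_n$. Since $F_1$ has rank $n$, the space $V$ has dimension $n$ and $\bar Q$ is injective on it. Define $\phi(y)=\bar Q(a_1\circ y)$ for $y\in V$. As $\phi(a_1)=0$, the image of $\phi$ is spanned by columns of $F_2$. It is therefore orthogonal to $\bar QV$.

If $\phi(y)=0$, then on each choice set $y$ is a multiple of $a_1$. The first factor is active in only $r=N\rho/n$ sets, so $\bar Qy$ lies in a fixed space of dimension $r$. Hence the kernel of $\phi$ has dimension at most $r$. The range of $\bar Q$, which has dimension $N(m-1)$, thus contains orthogonal subspaces of dimensions $n$ and at least $n-r$.
\end{proof}

\begin{theorem}\label{broad}
If $N$ is admissible for $(n,\rho,m)$, there is a design with $2KN$ choice sets that is optimal under the broader main effects model. Moreover, for all $n$, $\rho$ and $m$,
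$$\max\Big\{N_0,\ \frac{2n}{m-1+\rho/n}\Big\}\le\Nmin^b\le2\Nmin\le2KN_0 .$$
In particular, \eqref{order} also holds for $\Nmin^b$ when $m\le2^{\rho-1}$.
\end{theorem}

\begin{proof}
We use the doubling construction of \citet[Theorem 4.2]{MD15}. Adjoin the choice sets $-A_1,\dots,-A_N$ to a design that is optimal under the main effects model. The new design is again optimal under that model. Negation changes the sign of $a_j$ and preserves $a_j\circ a_k$, so the contributions of the two halves to $F_1'F_2$ cancel. The assertions now follow from Theorem \ref{main} and Lemmas \ref{nec} and \ref{lowb}.
\end{proof}

\begin{corollary}
\textup{(a)} In the setting of Theorem \ref{asym}, if both $g$ and $n_0$ tend to infinity, then $\Nmin^b=(1+o(1))\,2n/(m-1)$.

\textup{(b)} Let $m=2$ and $n>\rho(2\rho-1)$. Then $\Nmin^b\ge2n$, with equality whenever a weighing matrix of order $n$ and weight $\rho$ exists.
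\end{corollary}

\begin{proof}
Part (a) follows from Theorems \ref{asym} and \ref{broad}, since $\rho/n\to0$. In (b), Lemma \ref{lowb} gives $r\ge2\rho n/(n+\rho)>2\rho-1$. Since $r$ is an integer, $r\ge2\rho$, and so $N\ge2n$. A weighing matrix gives $\Nmin=n$, and then $\Nmin^b\le2n$ by Theorem \ref{broad}.
\end{proof}

\end{document}
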